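\documentclass[12pt, reqno]{amsart}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage[margin=1.15in]{geometry}
\setlist[enumerate,1]{label={\upshape (\roman*)}}

\newcommand{\aA}{\mathcal A}
\newcommand{\RR}{\mathbb R}
\newcommand{\Xsf}{\mathsf X}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title[Shift Equivalent Dynamic Programs]{Shift Equivalent Dynamic Programs:\\
Mixing in Place of Monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The isomorphism and factorization theorems of dynamic programming transfer
optimality along a monotone map that intertwines policy operators. We show that
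monotonicity of this map can be dropped when a single policy of the first
program is mixing. In a finite discounted Markov decision process, any policy
with an irreducible aperiodic transition matrix qualifies. We assume that the
value spaces lie in ordered normed spaces, that the second is convex and
directed, and that policies can be combined, as when actions are chosen state
by state. Every locally bi-Lipschitz conjugacy, and more generally every
locally Lipschitz shift equivalence, then preserves greedy policies, up to one
global exchange of maximization and minimization. For globally stable programs,
such a conjugacy also transfers the value function, optimal policies and Howard
policy iteration. H\"older maps suffice when the product of their exponents
exceeds a threshold set by the mixing rates. Two-state examples show that the
threshold is sharp and that topological conjugacy is not enough.
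\end{abstract}

\maketitle

\section{Introduction}

A dynamic program can usually be written in many ways. Values can be rescaled,
expectations can be moved across the maximum, and value functions can be traded
for $Q$-factors. It is therefore useful to know when a solution of one
formulation solves another.

\citet{sz} give an answer in the framework of \citet{ssposet}, where a program
is a family of order-preserving policy operators $T_\sigma$ on a partially
ordered set $V$. Suppose that $F \colon V \to \hat V$ links two programs through
\begin{equation}\label{eq:int}
    F \circ T_\sigma = \hat T_\sigma \circ F
    \quad \text{for every policy } \sigma .
\end{equation}
Their main result (Theorem~5.1, which we call the \emph{isomorphism theorem})
states that the programs have the same optimality properties and optimal
policies if $F$ is an order isomorphism. An order anti-isomorphism does the same
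with maximization and minimization exchanged. Since optimality is defined by the
order, some hypothesis connecting $F$ to the two orders looks unavoidable.

We show that, for a large class of programs, no such hypothesis is needed. Our
key assumption is that one policy of the first program, not necessarily a good
one, is \emph{mixing}. Under this policy, trajectories from strictly ordered
initial values approach each other no faster than $\lambda^k$, while
trajectories that never become ordered do so at least as fast as $\mu^k$, where
$\mu < \lambda$. For smooth finite state models, $\lambda$ and $\mu$ are the
two largest eigenvalue moduli of a primitive Jacobian. We also assume that the
value spaces lie in ordered normed spaces, that $\hat V$ is convex and directed,
and that both programs are directed, which holds when actions are chosen state
by state. The second program need not be smooth or mixing.

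Our main result, Theorem~\ref{t:main}, shows that a bijection $F$ obeying
\eqref{eq:int} then preserves all greedy policies, up to one global exchange of
maximization and minimization, provided that $F$ and $F^{-1}$ are Lipschitz near
the value of the mixing policy. If $F$ is also a homeomorphism and one program
is globally stable, all conclusions of the isomorphism theorem follow.
Invertibility can be relaxed as well, to shift equivalence with arbitrary lags.

We also find how much regularity is required. If $F$ and its inverse are
H\"older with exponents $p$ and $q$, the result holds when
$\mu^{pq} < \lambda$. For all exponents with $pq < 1$, it fails at
$\mu^{pq} = \lambda$, already for two-state Markov decision processes on a
compact value space (Theorem~\ref{t:sharp}). On the other hand, for finite state
programs with nondegenerate continuous controls, the required regularity follows
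from \eqref{eq:int}, so that $F$ can be any bijection
(Proposition~\ref{p:control}).

The proof has two parts. The first is elementary and holds on any partially
ordered set: for directed programs, $F$ need only avoid reversing strict
inequalities (Proposition~\ref{p:transfer}). The optimality statements of the
isomorphism theorem are a special case. The second part shows that this property
is automatic. A mixing policy ranks \emph{all} value functions, according to
which trajectory overtakes the other. Ties can be recognized from the speed of
convergence alone, and a sufficiently regular $F$ cannot hide them. A
connectedness argument then aligns the order on $\hat V$ with this ranking or
with its opposite.

Besides \citet{sz}, the closest work concerns factorizations of policy
operators: \citet[Theorem~3.2]{ms} and the subordinate programs of
\citet[Section~9.3]{ssbook}. These allow $F$ to be noninvertible but require
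monotone factors, and \citet{ms} show by example that this requirement cannot be
dropped in general. Factorizations are shift equivalences of lag one, so our
theorem gives conditions under which it can. \citet{psy} develop optimality
theory for a single globally stable program. Their results can supply the
properties that we transfer.

Several of our tools come from dynamical systems. Shift equivalence is due to
\citet{williams}. A linear precursor of our theorem is the fact that primitive
integer matrices that are shift equivalent through arbitrary integer matrices
are also shift equivalent through nonnegative ones \citep[Section~7.3]{lm}.
Mixing is a form of exponential separation \citep{pt}. For smooth eventually
monotone flows, \citet{sm} describe long run order through the dominant Koopman
eigenfunction, and our overtaking relation plays that role without smoothness.
The connectedness argument is in the spirit of \citet{eilenberg}.

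Sections~\ref{s:prelim} and \ref{s:adp} fix definitions, and
Section~\ref{s:mix} treats mixing. Section~\ref{s:main} states the transfer
results, Section~\ref{s:app} applies them, and Section~\ref{s:concl} concludes.
Longer proofs are in the appendix.

\section{Preliminaries}\label{s:prelim}

We write $\leq$ for every partial order, and $v < w$ when $v \leq w$ and
$v \neq w$. The dual $V^\partial$ of a poset $V$ carries the opposite order. A
map is \emph{monotone} if it is order-preserving or order-reversing, and
\emph{strictly order-preserving} if it preserves $<$. A set is \emph{upward
directed} if any two of its elements have an upper bound in the set, and
\emph{directed} if they also have a lower bound in the set.

An \emph{ordered normed space} is a nonzero normed space, ordered by a closed
convex cone, in which $0 \leq f \leq g$ implies $\|f\| \leq c\|g\|$ for some
constant $c$. Examples are $\RR^n$, the $L^p$ spaces and spaces of bounded
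functions, which always carry their usual orders below. We write $f \ll g$ when
$g - f$ is interior to the cone. This implies $f < g$. For $p \in (0,1]$, a map
$F$ is \emph{$p$-H\"older near} a point if $\|Fv - Fw\| \leq C\|v-w\|^p$ for
some $C$ and all $v, w$ in a relative neighborhood of that point.

Let $S$ be a self-map on $V$ with unique fixed point $\bar v$. It is \emph{order
stable} if $v \leq Sv$ implies $v \leq \bar v$ and $Sv \leq v$ implies
$\bar v \leq v$. When $V$ lies in an ordered normed space, $S$ is \emph{globally
stable} if $S^k v \to \bar v$ for all $v \in V$. For order-preserving $S$, global
stability implies order stability, as one sees by iterating and taking limits.

Self-maps $S$ on $V$ and $\hat S$ on $\hat V$ are \emph{shift equivalent} under
$F \colon V \to \hat V$ and $G \colon \hat V \to V$, with integer lag
$\ell \geq 0$, if
\begin{equation}\label{eq:se}
    FS = \hat S F, \qquad G \hat S = S G, \qquad
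    GF = S^\ell, \qquad FG = \hat S^\ell .
\end{equation}
Lag zero is conjugacy. The definition makes no reference to order.

\begin{lemma}\label{l:se}
    Under \eqref{eq:se}, $F$ and $G$ restrict to mutually inverse bijections
    between the fixed point sets of $S$ and $\hat S$. If $S$ is globally stable
    and $F$ is continuous at its fixed point, then $\hat S$ is globally stable.
\end{lemma}

\begin{proof}
    The first two identities send fixed points to fixed points, and the last two
    make $F$ and $G$ inverse there. The second claim follows from
    $\hat S^{k+\ell} = F S^k G$.
\end{proof}

\section{Abstract Dynamic Programs}\label{s:adp}

\subsection{Definition and Examples}

An \emph{abstract dynamic program} (ADP) is a pair
$\aA = (V, \{T_\sigma\}_{\sigma \in \Sigma})$ consisting of a poset and a
nonempty family of order-preserving self-maps \citep{ssposet}. A policy $\sigma$
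is \emph{$v$-greedy} if $T_\tau v \leq T_\sigma v$ for all $\tau \in \Sigma$. In
that case the \emph{Bellman operator} is defined at $v$ by $Tv = T_\sigma v$. We
state everything for maximization. Minimization for $\aA$ is maximization for
the \emph{dual} $\aA^\partial = (V^\partial, \{T_\sigma\})$.

We call $\aA$ \emph{directed} (resp., \emph{upward directed}) if the set
$\{T_\sigma v : \sigma \in \Sigma\}$ has this property for every $v \in V$.

\begin{example}\label{eg:rdp}
    Let $\Xsf$ be finite, let $V \subset \RR^\Xsf$ be a product of intervals,
    and let $\Sigma$ consist of all selections from a feasible correspondence.
    Suppose that $(T_\sigma v)(x)$ depends on $\sigma$ only through
    $\sigma(x)$. The ADP is directed, because we can take the better, or the
    worse, of two actions at each state. With rewards $r_\sigma$, stochastic
    matrices $P_\sigma$, $\beta \in (0,1)$ and $\theta \neq 0$, this covers
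    Markov decision processes (MDPs) and risk-sensitive MDPs, for which
    \begin{equation}\label{eq:mdp}
        T_\sigma v = r_\sigma + \beta P_\sigma v
        \quad \text{and} \quad
        T_\sigma v = r_\sigma + \frac{\beta}{\theta}
                     \ln P_\sigma \exp(\theta v),
    \end{equation}
    respectively.
\end{example}

\subsection{Optimality}

An ADP is \emph{well-posed} if each $T_\sigma$ has a unique fixed point
$v_\sigma$, and \emph{regular} if every $v \in V$ has a greedy policy. It is
\emph{order stable} or \emph{globally stable} if each $T_\sigma$ is. A policy
$\sigma$ is \emph{optimal} if $v_\tau \leq v_\sigma$ for all $\tau$, in which
case $v^* := v_\sigma$ is the \emph{value function}.

We call $\aA$ \emph{solvable} if it is well-posed and regular, an optimal policy
exists, and $v^*$ is the unique fixed point of $T$. Bellman's principle of
optimality then holds, since $v_\sigma = v^*$ is equivalent to
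$T_\sigma v^* = Tv^*$.

\citet{sz} call $\aA$ \emph{max-stable} if it is order stable and regular and
$T$ has a fixed point. Their Theorem~4.1 shows that max-stable programs are
solvable. Hence max-stability and solvability coincide for order stable
programs.

We use one further property. An ADP whose value space lies in an ordered normed
space is \emph{tame} if, for each $\sigma$, every increasing or decreasing
trajectory of $T_\sigma$ that stays between two elements of $V$ converges to a
fixed point of $T_\sigma$. Globally stable ADPs are tame. So is every ADP with
continuous policy operators on a product of intervals in $\RR^n$.

\section{Mixing}\label{s:mix}

Let $S$ be an order-preserving self-map on a subset $V$ of an ordered normed
space, and set
\[
    \rho(v,w) := \limsup_{k \to \infty} \|S^k v - S^k w\|^{1/k}.
\]
Given $0 \leq \mu < \lambda$, we call $S$ \emph{$(\lambda,\mu)$-mixing} if it is
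continuous and globally stable, and
\begin{enumerate}
    \item[(M1)] if $v < w$, then $S^k v \ll S^k w$ for all large $k$, and
        $\rho(v,w) \geq \lambda$;
    \item[(M2)] if $S^k v$ and $S^k w$ are incomparable for every $k \geq 0$,
        then $\rho(v,w) \leq \mu$.
\end{enumerate}
We call $S$ \emph{mixing} if this holds for some such $\lambda$ and $\mu$.

\begin{proposition}\label{p:mix}
    Let $S$ be continuous, globally stable and strictly order-preserving, with
    fixed point $\bar v$ in the interior of $V$.
    \begin{enumerate}
        \item Let $e \gg 0$, and let $\psi$ be a linear functional with
        $\psi(e) = 1$ and $\psi(f) > 0$ for $f > 0$. Suppose that, for some
        $\lambda > 0$, $\delta \in (0,1)$ and integer $m \geq 1$,
        \begin{align}
            S(v + te) &= Sv + \lambda t e + o(t)
              && \text{as } (v,t) \to (\bar v, 0), \label{eq:disc} \\
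            S^m w - S^m v &\geq \delta \lambda^m \psi(w-v) \, e
              && \text{for all } v \leq w \text{ near } \bar v. \label{eq:doeb}
        \end{align}
        Then $S$ is $(\lambda, \lambda(1-\delta)^{1/m})$-mixing.
        \item Suppose that $V \subset \RR^n$, that $S$ is $C^1$ near $\bar v$,
        and that its Jacobian $L$ at $\bar v$ is primitive, meaning that some
        power of $L$ has only positive entries. Then $S$ is
        $(\lambda,\mu)$-mixing, where $\lambda$ is the Perron root of $L$ and
        $\mu$ is the largest modulus of the other eigenvalues (zero if $n=1$).
    \end{enumerate}
\end{proposition}

The proof, in Appendix~\ref{a:mix}, adapts the classical span contraction
argument \citep[Section~6.6]{puterman}.

\begin{example}\label{eg:finite}
    Let $P_\sigma$ be irreducible and aperiodic. Both operators in
    \eqref{eq:mdp} are smooth contractions on $\RR^\Xsf$ whose Jacobians are
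    positive exactly where $P_\sigma$ is. By (ii), both are mixing. For the
    MDP, $\lambda = \beta$, and $\mu/\beta$ is the second largest eigenvalue
    modulus of $P_\sigma$.
\end{example}

\begin{example}
    Let $\nu$ be a probability measure on a general state space and let
    $V = L^\infty(\nu)$. Suppose that $r_\sigma$ is bounded and that each
    $P_\sigma(x,\cdot)$ has a $\nu$-density bounded below by
    $\delta \in (0,1)$. The MDP operator satisfies (i) with $e = 1$,
    $\psi = \nu$, $\lambda = \beta$ and $m = 1$. So does the risk-sensitive
    operator, with a smaller constant. Indeed, differentiating along the
    segment from $v$ to $w$ gives \eqref{eq:doeb} with
    $\delta \exp(-2|\theta|M)$ in place of $\delta$ whenever
    $\|v\|, \|w\| \leq M$.
\end{example}

\section{Shift Equivalent ADPs}\label{s:main}

\subsection{Definition and Properties}

Let $\aA = (V, \{T_\sigma\})$ and $\hat\aA = (\hat V, \{\hat T_\sigma\})$ have
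the same policy set. Hats mark objects that belong to $\hat\aA$. We call the
programs \emph{shift equivalent under $F$} if, for each $\sigma$, there is a map
$G_\sigma$ such that $T_\sigma$ and $\hat T_\sigma$ are shift equivalent under
$F$ and $G_\sigma$. The lag may depend on $\sigma$. A bijection obeying
\eqref{eq:int}, which we call a \emph{conjugacy}, gives lag zero. A
factorization $T_\sigma = G_\sigma F$, $\hat T_\sigma = F G_\sigma$ gives lag
one.

We call $F$ \emph{non-reversing} if there is no pair $v < w$ with
$Fw \leq Fv$. Such a map may send ordered pairs to incomparable ones.

\begin{proposition}\label{p:transfer}
    Let $\aA$ and $\hat\aA$ be upward directed and shift equivalent under a
    non-reversing map $F$.
    \begin{enumerate}
        \item $\aA$ is well-posed if and only if $\hat\aA$ is, and then
            $\hat v_\sigma = F v_\sigma$ for all $\sigma$.
        \item For each $v \in V$, a policy is $v$-greedy for $\aA$ if and only
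            if it is $Fv$-greedy for $\hat\aA$. When such a policy exists,
            $FTv = \hat T F v$.
        \item Suppose that $F$ is onto or $\hat\aA$ is regular. Suppose also
            that
            \begin{enumerate}
                \item[\upshape(a)] both programs are order stable, or
                \item[\upshape(b)] both are tame, and $F$ and all $G_\sigma$
                    are continuous.
            \end{enumerate}
            Then $\aA$ is solvable if and only if $\hat\aA$ is. In that case
            $\hat v^* = Fv^*$ and the optimal policies coincide. Moreover, value
            function iteration and Howard policy iteration, started at $v$ and
            at $Fv$, admit the same policy sequences in the two programs, and
            their iterates correspond under $F$.
    \end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{a:transfer}. If $F$ is a conjugacy and an order
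isomorphism, and one program is max-stable, then both are order stable
\citep[Lemma~A.4]{sz} and regular, hence upward directed. Case (a) therefore
gives the max-stability part of the isomorphism theorem. Taking duals gives the
statements for minimization and for anti-isomorphisms.

\subsection{Mixing and Optimality}

The next theorem is our main result. None of its hypotheses relates $F$ or the
maps $G_\sigma$ to either order.

\begin{theorem}\label{t:main}
    Let $\aA$ and $\hat\aA$ be directed ADPs whose value spaces lie in ordered
    normed spaces, with $\hat V$ convex and directed. Let them be shift
    equivalent under $F$. Suppose that, for one policy $\sigma$, the operator
    $T_\sigma$ is $(\lambda,\mu)$-mixing, $F$ is $p$-H\"older near $v_\sigma$,
    $G_\sigma$ is $q$-H\"older near $Fv_\sigma$, and
    \begin{equation}\label{eq:gap}
        \mu^{pq} < \lambda .
    \end{equation}
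    Then, after replacing $\hat\aA$ by $\hat\aA^\partial$ if necessary, $F$ is
    non-reversing and statements {\upshape (i)--(iii)} of
    Proposition~\ref{p:transfer} hold. No replacement is needed if
    $Fv \leq Fw$ for a single pair $v < w$.
\end{theorem}

The proof is in Appendix~\ref{a:main}. When $0 < \mu < 1$, condition
\eqref{eq:gap} reads $pq > \ln\lambda / \ln\mu$. It always holds for Lipschitz
maps, which gives the following counterpart of the isomorphism theorem.

\begin{corollary}\label{c:lip}
    Let $\aA$ and $\hat\aA$ be directed ADPs whose value spaces lie in ordered
    normed spaces, with $\hat V$ convex and directed, and let some $T_\sigma$ be
    mixing. Let $F$ be a conjugacy such that $F$ and $F^{-1}$ are locally
    Lipschitz. Then, after replacing $\hat\aA$ by $\hat\aA^\partial$ if
    necessary, the following hold.
    \begin{enumerate}
        \item If one program is globally stable, then so is the other, and $\aA$
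            is max-stable if and only if $\hat\aA$ is.
        \item If both programs have continuous policy operators on finite
            products of intervals, then $\aA$ is solvable if and only if
            $\hat\aA$ is.
    \end{enumerate}
    When the equivalent properties in either case hold, we have
    $F \circ T = \hat T \circ F$ and $\hat v^* = Fv^*$, the optimal policies
    coincide, and Howard policy iteration corresponds under $F$.
\end{corollary}

\begin{proof}
    Apply Theorem~\ref{t:main} with $p = q = 1$. In (i), Lemma~\ref{l:se} makes
    both programs globally stable, so case (a) of Proposition~\ref{p:transfer}
    applies. In (ii), case (b) applies.
\end{proof}

\begin{remark}
    We do not claim that order stability by itself passes along a non-monotone
    $F$. Part (i) transfers global stability, and part (ii) transfers the
    optimality properties directly, with no stability assumption on policies
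    other than the mixing one.
\end{remark}

\subsection{Sharpness}\label{ss:sharp}

Consider MDPs with two states and actions $\pm 1$ in each, so that a policy is a
pair $\sigma = (i,j) \in \{-1,1\}^2$. For $\beta, \hat\beta \in (0, 1/20]$ and
$\kappa, \hat\kappa \in (0,1]$, set
\begin{equation}\label{eq:two}
\begin{gathered}
    T_\sigma v = (i, 3j) + \beta P_\kappa v,
    \qquad
    \hat T_\sigma v = (-i, 3j) + \hat\beta P_{\hat\kappa} v, \\
    P_\kappa = \frac12 \begin{pmatrix} 1+\kappa & 1-\kappa \\
                                       1-\kappa & 1+\kappa \end{pmatrix}.
\end{gathered}
\end{equation}
These operators map $V = \hat V = [-6,6]^2$ into its interior. Both programs are
directed, globally stable and max-stable, as are their duals. Actions affect
only rewards, so the unique optimal policies of $\aA$, $\hat\aA$ and
$\hat\aA^\partial$ are $(1,1)$, $(-1,1)$ and $(1,-1)$, respectively. If
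$\kappa < 1$, then every $T_\sigma$ is $(\beta, \beta\kappa)$-mixing, by
Proposition~\ref{p:mix}.

\begin{theorem}\label{t:sharp}
    The programs in \eqref{eq:two} are conjugate under a homeomorphism $F$.
    Moreover:
    \begin{enumerate}
        \item For any $p, q \in (0,1]$ with $pq < 1$, the parameters can be
            chosen so that $F$ is $p$-H\"older, $F^{-1}$ is $q$-H\"older, and
            every $T_\sigma$ is $(\lambda,\mu)$-mixing with
            $\mu^{pq} = \lambda$.
        \item For any $p \in (0,1)$, they can be chosen so that $F$ and $F^{-1}$
            are $p$-H\"older and all policy operators of both programs are
            mixing.
    \end{enumerate}
    In each case, the optimal policy of $\aA$ is optimal neither for $\hat\aA$
    nor for $\hat\aA^\partial$.
\end{theorem}

The proof is in Appendix~\ref{a:sharp}. By (i), the inequality in \eqref{eq:gap}
cannot be made weak for any exponents with $pq < 1$. By (ii), no fixed H\"older
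exponent below one can replace the Lipschitz condition in Corollary~\ref{c:lip}.

\begin{remark}
    Mixing cannot simply be deleted. If $\beta = \hat\beta$ and
    $\kappa = \hat\kappa = 1$, then $Fv = (-v_1, v_2)$ is a linear conjugacy
    between the programs in \eqref{eq:two}. Nor can the maps $G_\sigma$ be
    omitted. For $\kappa < 1$, the linear surjection $Fv = v_1 - v_2$
    intertwines $T_\sigma$ with $u \mapsto i - 3j + \beta\kappa u$ on
    $[-12,12]$. The best and worst policies of this program are $(1,-1)$ and
    $(-1,1)$.
\end{remark}

\section{Applications}\label{s:app}

\subsection{Programs with No Monotone Link}

We first check that Corollary~\ref{c:lip} covers pairs of programs that are
related neither by an isomorphism nor by a monotone factorization. Let
$\Xsf = \{0,1,2\}$, let $e_0$ be the indicator of state $0$, and put
\[
    P = \frac16 \begin{pmatrix} 3&2&1 \\ 1&3&2 \\ 2&1&3 \end{pmatrix},
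    \qquad
    N = \begin{pmatrix} 0&0&0 \\ 0&1&-1 \\ 0&1&-1 \end{pmatrix},
    \qquad
    F = I + \varepsilon N .
\]
Then $F^{-1} = I - \varepsilon N$, and $F$ fixes $e_0$ and the constant vectors.
For small $\varepsilon > 0$, the matrix $\hat P = FPF^{-1}$ is therefore
positive and stochastic. Fix $\beta \in (0,1)$, and let an action
$a \in \{0,1\}$ be chosen at state $0$. The MDPs on $\RR^3$ with
\[
    T_a v = a e_0 + \beta P v
    \quad \text{and} \quad
    \hat T_a v = a e_0 + \beta \hat P v
\]
are conjugate under $F$, and Corollary~\ref{c:lip} applies.

\begin{proposition}
    No monotone map intertwines the policy operators of these two programs, in
    either direction.
\end{proposition}

\begin{proof}
    Suppose that $HT_a = \hat T_a H$ for $a = 0, 1$. Let $Z$ be the additive
    group of all $z$ such that $H(v+z) = Hv + Fz$ for every $v$. Since $P$ is
    invertible, $T_0$ is onto. Hence the identity
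    $H(T_0 v + e_0) = \hat T_1 Hv = HT_0 v + Fe_0$ gives $e_0 \in Z$. If
    $z \in Z$, then
    \[
        H(T_0 v + \beta P z) = \hat T_0 (Hv + Fz) = HT_0 v + F(\beta P z),
    \]
    so $\beta P z \in Z$. The vectors $e_0$, $6Pe_0 = (3,1,2)$ and
    $36P^2 e_0 = (13,10,13)$ are linearly independent. Thus $Z$ contains a
    lattice of full rank and meets every nonempty open cone. Since $F$ has a
    negative entry, some $z \in Z$ satisfies $z \gg 0$ and $Fz \not\geq 0$. So
    $H$ is not order-preserving. It is not order-reversing either, because
    $He_0 = H0 + e_0$. As $F^{-1}$ also has a negative entry, the same argument
    works in the opposite direction.
\end{proof}

\subsection{Epstein--Zin Preferences}

Let $\aA$ be the program of \citet[Section~6.2]{sz}. States and actions are
finite, $V = (0,\infty)^\Xsf$, and
\[
    T_\sigma v = \left\{ r_\sigma^\alpha
        + \beta \, (P_\sigma v^\gamma)^{\alpha/\gamma} \right\}^{1/\alpha}.
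\]
Here $\alpha, \gamma \neq 0$, rewards are positive, each $P_\sigma$ is
irreducible, and $\beta$ is a function of an exogenous Markov component $(Z_t)$
of the state. Put $\theta = \gamma/\alpha$ and
\[
    \mathcal E = \lim_{k \to \infty} \Big\{ \max_z \, \mathbb E_z
        \prod_{t=0}^{k-1} \beta(Z_t)^\theta \Big\}^{1/k}.
\]
Their Theorem~6.2 and its proof, which rests on \citet[Theorem~3.1]{swz}, show
that $\aA$ is max-stable and globally stable if $\mathcal E^{1/\theta} < 1$, and
is not well-posed otherwise. We extend this to reformulations that need be
neither monotone nor invertible.

\begin{proposition}
    Suppose also that $\beta$ is everywhere positive and that one $P_\sigma$ is
    aperiodic. Let $\hat\aA$ be a directed ADP on a convex directed subset of an
    ordered normed space. Let $\aA$ and $\hat\aA$ be shift equivalent under $F$,
    with $F$ and all $G_\tau$ locally Lipschitz. If $\mathcal E^{1/\theta} < 1$,
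    then $\hat\aA$ or $\hat\aA^\partial$ is max-stable with value function
    $Fv^*$ and the same optimal policies as $\aA$. Otherwise $\hat\aA$ is not
    well-posed.
\end{proposition}

\begin{proof}
    The last claim follows from Lemma~\ref{l:se}. Let
    $\mathcal E^{1/\theta} < 1$. The derivative of $(T_\sigma v)(x)$ with
    respect to $v(x')$ is
    \[
        (T_\sigma v)(x)^{1-\alpha} \, \beta(x) \,
        (P_\sigma v^\gamma)(x)^{\alpha/\gamma - 1} \,
        P_\sigma(x,x') \, v(x')^{\gamma-1},
    \]
    which is positive exactly where $P_\sigma$ is. For the aperiodic policy,
    $T_\sigma$ is therefore strictly order-preserving, and it is mixing by
    Proposition~\ref{p:mix}(ii). Both $\hat\aA$ and its dual are regular, being
    directed with finitely many policies. Both are globally stable by
    Lemma~\ref{l:se}. Now apply Theorem~\ref{t:main} and case (a) of
    Proposition~\ref{p:transfer}.
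\end{proof}

\subsection{Continuous Controls}

When policies can be varied smoothly, we need not assume that a conjugacy is
continuous, or even measurable.

\begin{proposition}\label{p:control}
    Let $\aA$ and $\hat\aA$ be directed ADPs on finite products of open
    intervals, and let $F$ be any bijection obeying \eqref{eq:int}. Let
    $T_\sigma$ be mixing. Suppose there are policies $\sigma(u)$, indexed by $u$
    near $0 \in \RR^d$, such that $\sigma(0) = \sigma$ and the maps
    \[
        h(u) = T_{\sigma(u)} v_\sigma
        \quad \text{and} \quad
        \hat h(u) = \hat T_{\sigma(u)} \hat v_\sigma
    \]
    are $C^1$ with surjective derivatives at $0$. Then the conclusion of
    Theorem~\ref{t:main} holds. In particular, if $\aA$ is max-stable and
    $\hat\aA$ is order stable, then $\hat\aA$ or $\hat\aA^\partial$ is
    max-stable with the same optimal policies as $\aA$.
\end{proposition}

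\begin{proof}
    By Lemma~\ref{l:se}, $\hat v_\sigma$ exists and equals $Fv_\sigma$, so
    $\hat h = F \circ h$. Near $v_\sigma = h(0)$, the implicit function theorem
    provides a $C^1$ right inverse $s$ of $h$ with $s(v_\sigma) = 0$. There
    $F = \hat h \circ s$, so $F$ is Lipschitz near $v_\sigma$. Symmetrically,
    $F^{-1}$ is Lipschitz near $\hat v_\sigma$. Apply Theorem~\ref{t:main}.
\end{proof}

In Example~\ref{eg:rdp} with real actions, the derivative condition holds if, at
each state and in both programs, $\sigma(x)$ is an interior action and the
one-step value is $C^1$ in the action with nonzero derivative there. The
Jacobians of $h$ and $\hat h$ are then diagonal and invertible.

\section{Conclusion}\label{s:concl}

For the directed programs of Theorem~\ref{t:main}, one mixing policy is enough
for the policy operators and their Lipschitz geometry to determine greedy
policies, up to the choice between maximizing and minimizing. Their topological
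dynamics are not enough, and \eqref{eq:gap} gives the sharp H\"older boundary
between the two cases. We have not settled whether order stability alone
transfers in this setting, or what should replace mixing when all transition
matrices are periodic or reducible.

\appendix

\section{Remaining Proofs}

\subsection{Proof of Proposition~\ref{p:mix}}\label{a:mix}

Consider (i). Since $e \gg 0$, the norm is equivalent to
$f \mapsto \min\{t \geq 0 : -te \leq f \leq te\}$. We use the latter norm, which
leaves $\rho$ unchanged. For each $j \geq 1$,
\begin{equation}\label{eq:discj}
    S^j(v + te) = S^j v + \lambda^j t e + o(t)
    \quad \text{as } (v,t) \to (\bar v, 0).
\end{equation}
Indeed, if this holds for $j$, then, for any $\varepsilon > 0$ and $(v,t)$ close
to $(\bar v,0)$, the point $S^j(v+te)$ lies between the two points
$S^j v + (\lambda^j t \pm \varepsilon |t|)e$. Applying $S$ and using
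\eqref{eq:disc} at $S^j v$ gives the claim for $j+1$.

Fix $v, w \in V$ and put $d_k = S^k w - S^k v$. Let $t_k$ be the largest and
$s_k$ the smallest number such that $t_k e \leq d_k \leq s_k e$. Both
trajectories converge to $\bar v$, so $t_k$ and $s_k$ tend to zero.

For (M1), let $v < w$. Then $d_k > 0$ for all $k$, and \eqref{eq:doeb} gives
$d_{k+m} \geq \delta\lambda^m \psi(d_k) e \gg 0$ for large $k$. Thus $t_k > 0$
for large $k$, and
\[
    d_{k+1} \geq S(S^k v + t_k e) - S^{k+1} v \geq (\lambda - o(1)) \, t_k e .
\]
Hence $\liminf_k t_{k+1}/t_k \geq \lambda$. Since $\|d_k\| \geq t_k$, we obtain
$\rho(v,w) \geq \lambda$.

For (M2), suppose the trajectories are never comparable. Then $t_k < 0 < s_k$,
so $|t_k|$, $s_k$ and $\|d_k\|$ are all at most $s_k - t_k$. Define
$Ru = S^m u - \delta\lambda^m \psi(u) e$. By \eqref{eq:doeb}, $R$ is
order-preserving near $\bar v$. By \eqref{eq:discj},
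\[
    R(u + te) = Ru + (1-\delta)\lambda^m te + o(t)
    \quad \text{as } (u,t) \to (\bar v, 0).
\]
Apply $R$ to $S^k v + t_k e \leq S^k w \leq S^k v + s_k e$ for large $k$.
Because $RS^k w - RS^k v$ differs from $d_{k+m}$ by a multiple of $e$, we get
\[
    s_{k+m} - t_{k+m}
    \leq \big( (1-\delta)\lambda^m + o(1) \big) (s_k - t_k).
\]
Therefore $\rho(v,w) \leq \lambda(1-\delta)^{1/m}$, which proves (i).

For (ii), let $e$ and $\psi$ be positive right and left Perron eigenvectors of
$L$ with $\psi^\top e = 1$. Condition \eqref{eq:disc} holds because $S$ is $C^1$
near $\bar v$. Fix $\eta \in (\mu, \lambda)$. By the Perron--Frobenius theorem,
$L^m = \lambda^m e\psi^\top + o(\eta^m)$. So we can fix $m$ such that every entry
of $L^m$ strictly exceeds the corresponding entry of
$(\lambda^m - \eta^m) e\psi^\top$. The same is true of the Jacobian of $S^m$ on a
ball around $\bar v$. Integrating along segments gives \eqref{eq:doeb} with
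$\delta = 1 - (\eta/\lambda)^m$. By (i), $S$ is $(\lambda,\eta)$-mixing. Now let
$\eta \downarrow \mu$. \qed

\subsection{Proof of Proposition~\ref{p:transfer}}\label{a:transfer}

Part (i) follows from Lemma~\ref{l:se}.

For (ii), let $\sigma$ be $v$-greedy and fix $\tau \in \Sigma$. Choose
$\omega \in \Sigma$ such that $\hat T_\omega Fv$ dominates both
$\hat T_\sigma Fv$ and $\hat T_\tau Fv$. Then $T_\omega v \leq T_\sigma v$ and
$FT_\sigma v \leq FT_\omega v$. Since $F$ is non-reversing,
$T_\omega v = T_\sigma v$. Hence
$\hat T_\tau Fv \leq \hat T_\omega Fv = \hat T_\sigma Fv$, and $\sigma$ is
$Fv$-greedy.

Conversely, let $\sigma$ be $Fv$-greedy and fix $\tau$. Choose $\omega$ such that
$T_\omega v$ dominates both $T_\sigma v$ and $T_\tau v$. Since
$FT_\omega v \leq FT_\sigma v$, we again get $T_\omega v = T_\sigma v$. Thus
$T_\tau v \leq T_\sigma v$, and $\sigma$ is $v$-greedy. The identity
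$FTv = \hat TFv$ is \eqref{eq:int} for a common greedy policy.

For (iii), parts (i) and (ii) and the first hypothesis show that, if one program
is well-posed and regular, then so is the other. We may therefore assume that
both are. Let
\[
    \Sigma^* = \{\sigma \in \Sigma : \sigma \text{ is $v_\sigma$-greedy}\}.
\]
By (i) and (ii), this set is the same for both programs. The fixed points of $T$
are exactly the $v_\sigma$ with $\sigma \in \Sigma^*$, since $Tv = v$ implies
$v = v_\sigma$ for any $v$-greedy $\sigma$. Hence $\aA$ is solvable if and only
if $\Sigma^*$ is nonempty and $v_\tau \leq v_\sigma$ for all
$\sigma \in \Sigma^*$ and $\tau \in \Sigma$. In that case $\Sigma^*$ is the set
of optimal policies. The same applies to $\hat\aA$. It is thus enough to show
that, for $\sigma \in \Sigma^*$ and $\tau \in \Sigma$,
\begin{equation}\label{eq:cmp}
    v_\tau \leq v_\sigma \iff \hat v_\tau \leq \hat v_\sigma .
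\end{equation}

We know that $T_\tau v_\sigma \leq v_\sigma$ and
$\hat T_\tau \hat v_\sigma \leq \hat v_\sigma$. Under (a), both sides of
\eqref{eq:cmp} are therefore true. Under (b), note that $(T_\tau^k v_\sigma)$ is
decreasing. If it converges to $v_\tau$, then $v_\tau \leq v_\sigma$ because the
order is closed. If $v_\tau \leq v_\sigma$, then it stays between $v_\tau$ and
$v_\sigma$, and converges to $v_\tau$ by tameness and well-posedness. So the left
side of \eqref{eq:cmp} is equivalent to $T_\tau^k v_\sigma \to v_\tau$. Likewise,
the right side is equivalent to $\hat T_\tau^k \hat v_\sigma \to \hat v_\tau$.
These two statements are equivalent by continuity of $F$ and $G_\tau$, since
\[
    \hat T_\tau^k \hat v_\sigma = F T_\tau^k v_\sigma,
    \qquad
    T_\tau^{k+\ell} v_\sigma = G_\tau \hat T_\tau^k \hat v_\sigma,
    \qquad
    G_\tau \hat v_\tau = v_\tau,
\]
where $\ell$ is the lag for $\tau$. This proves \eqref{eq:cmp}. Taking
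$\sigma \in \Sigma^*$ gives $\hat v^* = Fv^*$.

Finally, each algorithm chooses a $v_k$-greedy policy $\sigma_k$ and sets
$v_{k+1}$ equal to $T_{\sigma_k} v_k$ or to $v_{\sigma_k}$. The last claim follows
from (i) and (ii) by induction. \qed

\subsection{Proof of Theorem~\ref{t:main}}\label{a:main}

Write $S = T_\sigma$, $\hat S = \hat T_\sigma$ and $G = G_\sigma$ for the mixing
policy, and let $\ell$ be the lag. For $v, w \in V$, write
\[
    v \prec w \ \text{ if } S^k v < S^k w \text{ for some } k \geq 0,
    \qquad
    v \sim w \ \text{ if } \rho(v,w) \leq \mu .
\]
Let $v \precsim w$ mean that $v \prec w$ or $v \sim w$.

\begin{lemma}\label{l:over}
    Exactly one of $v \prec w$, $w \prec v$ and $v \sim w$ holds, and
    $\rho(v,w) < \lambda$ implies $v \sim w$. The relation $\precsim$ is
    transitive, and $\prec$ is open in $V \times V$.
\end{lemma}

\begin{proof}
    Note that $\rho(Sv,Sw) = \rho(v,w)$. If $v \prec w$, then (M1) gives
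    $\rho(v,w) \geq \lambda$ and $S^k v \ll S^k w$ for all large $k$. Hence
    $\prec$ is asymmetric and transitive and excludes $\sim$. It is also the
    union over $k$ of the sets $\{(v,w) : S^k v \ll S^k w\}$, which are open by
    continuity of $S$. If neither $v \prec w$ nor $w \prec v$, then the
    trajectories either merge or are never comparable. In both cases $v \sim w$,
    using (M2) in the second.

    The triangle inequality gives
    $\rho(u,w) \leq \max\{\rho(u,v), \rho(v,w)\}$, so $\sim$ is an equivalence
    relation. Suppose that $u \sim v \prec w$. Then $u \sim w$ would give
    $v \sim w$, and $w \prec u$ would give $v \prec u$. Both are impossible, so
    $u \prec w$. In the same way, $u \prec v \sim w$ implies $u \prec w$. Hence
    $\precsim$ is transitive.
\end{proof}

By Lemma~\ref{l:se}, $\hat S$ is globally stable with fixed point $Fv_\sigma$.
Let $U$ be the intersection of $\hat V$ with an open ball around $Fv_\sigma$,
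small enough that $G$ is $q$-H\"older on $U$. Then $U$ is convex, and every
trajectory of $\hat S$ eventually stays in $U$. Define $\hat\rho$ from $\hat S$
as $\rho$ is defined from $S$. The identities $\hat S^{k+\ell} = FS^k G$ and
$S^k G = G\hat S^k$, together with the two H\"older conditions, give
\begin{equation}\label{eq:rates}
    \hat\rho(x,y) \leq \rho(Gx,Gy)^p
    \quad \text{and} \quad
    \rho(Gx,Gy) \leq \hat\rho(x,y)^q
    \qquad (x, y \in \hat V).
\end{equation}

\emph{Step 1. If $x \leq y \leq z$ in $\hat V$ and $Gx \sim Gz$, then
$Gx \sim Gy$.}
Since $\hat S$ is order-preserving,
$0 \leq \hat S^k y - \hat S^k x \leq \hat S^k z - \hat S^k x$ for all $k$. Hence
$\hat\rho(x,y) \leq \hat\rho(x,z)$. By \eqref{eq:rates} and \eqref{eq:gap},
\[
    \rho(Gx,Gy) \leq \hat\rho(x,z)^q \leq \rho(Gx,Gz)^{pq}
    \leq \mu^{pq} < \lambda .
\]
Lemma~\ref{l:over} now gives $Gx \sim Gy$.

\emph{Step 2. If $x \leq y \leq z$ in $U$, then, in the sense of $\prec$, the
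point $Gy$ is neither above both $Gx$ and $Gz$ nor below both.}
Suppose that $Gx \prec Gy$ and $Gz \prec Gy$. Assume first that
$Gx \precsim Gz$, and put $x_t = (1-t)x + ty \in U$. The sets
\[
    \{t \in [0,1] : Gx_t \prec Gz\}
    \quad \text{and} \quad
    \{t \in [0,1] : Gz \prec Gx_t\}
\]
are disjoint and open in $[0,1]$. The first omits $1$ and the second omits $0$,
so they cannot cover this connected interval. Thus $Gx_t \sim Gz$ for some $t$.
Since $x_t \leq y \leq z$, Step~1 gives $Gy \sim Gz$, a contradiction.

If instead $Gz \precsim Gx$, the same argument on the segment from $z$ to $y$
produces $z' \geq y$ with $Gz' \sim Gx$. Step~1 then gives $Gx \sim Gy$, again a
contradiction. The case where $Gy$ is below both points follows by reversing
$\prec$ throughout.

\emph{Step 3. If $a \leq x \leq y \leq b$ in $U$, then $Gx \prec Gy$ implies
$Ga \prec Gb$, and $Gy \prec Gx$ implies $Gb \prec Ga$.}
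Let $Gx \prec Gy$. Step~2 applied to $(a,x,y)$ gives $Ga \precsim Gx$. Applied to
$(x,y,b)$, it gives $Gy \precsim Gb$. Hence $Ga \prec Gb$. The second implication
follows by reversing $\prec$.

\emph{Step 4. Conclusion.}
Suppose that $F$ is non-reversing neither as a map into $\hat V$ nor as a map
into $\hat V^\partial$. Then there are pairs
\[
    v < w \ \text{ with } Fw \leq Fv,
    \qquad
    v' < w' \ \text{ with } Fv' \leq Fw' .
\]
Since $\hat V$ is directed, these four images have a common lower bound $a$ and a
common upper bound $b$ in $\hat V$. Choose $k$ so that $\hat S^k$ maps $a$, $b$
and the four images into $U$. The inequalities among the six points are
preserved. Moreover, $G\hat S^k F = S^{k+\ell}$, and (M1) gives
$S^{k+\ell} v \prec S^{k+\ell} w$ and $S^{k+\ell} v' \prec S^{k+\ell} w'$. Apply
Step~3 to the two chains
\[
    \hat S^k a \leq \hat S^k Fw \leq \hat S^k Fv \leq \hat S^k b,
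    \qquad
    \hat S^k a \leq \hat S^k Fv' \leq \hat S^k Fw' \leq \hat S^k b .
\]
The first gives $G\hat S^k b \prec G\hat S^k a$, and the second gives
$G\hat S^k a \prec G\hat S^k b$. This contradicts Lemma~\ref{l:over}.

Thus $F$ is non-reversing into $\hat V$ or into $\hat V^\partial$. A single pair
$v < w$ with $Fv \leq Fw$ excludes the second alternative. Since $\aA$, $\hat\aA$
and $\hat\aA^\partial$ are all upward directed, Proposition~\ref{p:transfer}
applies. \qed

\subsection{Proof of Theorem~\ref{t:sharp}}\label{a:sharp}

We use the classical device of defining a conjugacy on a fundamental domain and
extending it by the dynamics. Norms are Euclidean. Put $L = \beta P_\kappa$ and
$\hat L = \hat\beta P_{\hat\kappa}$. These matrices are symmetric, with
eigenvalues $\beta, \beta\kappa$ and $\hat\beta, \hat\beta\hat\kappa$. Let
$K = [-5,5]^2$.

\emph{Step 1. There is a smooth diffeomorphism $g$ of $\RR^2$ that is the
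identity off $K$ and satisfies $gT_\sigma = \hat T_\sigma$ on $V$ for all
$\sigma$.}
For $t \in [0,1]$ and $\sigma = (i,j)$, set
\[
    z_\sigma(t) = (i \cos \pi t, \; 3j + i \sin \pi t),
    \qquad
    L_t = (1-t)L + t\hat L .
\]
Each $L_t$ is positive definite, and $\|L_t v\| \leq 6\sqrt2/20 < 1/2$ on $V$.
For each $t$, the open unit discs around the four points $z_\sigma(t)$ are
disjoint and lie in $K$. In particular, the sets $T_\sigma V$ are disjoint subsets
of $K$, as are the sets $\hat T_\sigma V$.

Let $\chi$ be a smooth function, supported in the open unit disc, that equals one
on the disc of radius $1/2$. Define the vector field
\[
    Y_t(x) = \sum_\sigma \chi(x - z_\sigma(t))
    \left[ z_\sigma'(t) + (\hat L - L) L_t^{-1} (x - z_\sigma(t)) \right].
\]
It is smooth and vanishes off $K$. For $v \in V$, the curve
$x(t) = z_\sigma(t) + L_t v$ solves $x' = Y_t(x)$ and runs from $T_\sigma v$ to
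$\hat T_\sigma v$. We take $g$ to be the time-one map. Note that $g(V) = V$ and
that $g$ and $g^{-1}$ are Lipschitz.

\emph{Step 2. Construction of $F$.}
Let $\mathcal H$ be the set of continuous maps $H \colon V \to V$ that are the
identity on $V \setminus K$. It is complete under the uniform distance. For
$H \in \mathcal H$, let $\Phi H$ equal $\hat T_\sigma H T_\sigma^{-1}$ on each
$T_\sigma V$, and let it equal $g$ on the rest of $V$. By Step~1, $\Phi H = g$
outside the compact sets $T_\sigma K$, each of which lies in the interior of
$T_\sigma V$. Hence $\Phi H$ is continuous and belongs to $\mathcal H$. The map
$\Phi$ is a contraction of modulus $\hat\beta$. Its fixed point $F$ satisfies
\eqref{eq:int} and equals $g$ outside the sets $T_\sigma K$.

Exchanging the programs and using $g^{-1}$ gives a continuous $G \colon V \to V$
with $G\hat T_\sigma = T_\sigma G$ and $G = g^{-1}$ outside the sets
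$\hat T_\sigma K$. The map $GF$ commutes with every $T_\sigma$. It is the identity
outside the sets $T_\sigma V$, because $g(T_\sigma V) = \hat T_\sigma V$.
Therefore $M = \sup_{v \in V} \|GFv - v\|$ satisfies $M \leq \beta M$, and
$M = 0$. Symmetrically, $FG$ is the identity. So $F$ is a homeomorphism.

\emph{Step 3. If $p \in (0,1]$ and $\hat\beta \leq (\beta\kappa)^p$, then $F$ is
$p$-H\"older on $V$.}
Call a pair $u, v \in V$ \emph{split} if no $T_\sigma V$ contains both points. Let
$\varepsilon > 0$ be the minimum over $\sigma$ of the distance from $T_\sigma K$
to $V \setminus T_\sigma V$. If a split pair has $\|u - v\| < \varepsilon$, then
neither point lies in any $T_\sigma K$, so $F = g$ at both. Since $g$ is Lipschitz
and $V$ is bounded, there is a constant $C$ such that
$\|Fu - Fv\| \leq C\|u-v\|^p$ for all split pairs.

Given distinct $u, v \in V$, write $u = T_{\sigma_1} \cdots T_{\sigma_k} u'$ and
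$v = T_{\sigma_1} \cdots T_{\sigma_k} v'$ with $u', v' \in V$ and $k \geq 0$ as
large as possible. A largest $k$ exists, because such a representation forces
$\|u - v\| \leq \beta^k \operatorname{diam} V$. The pair $u', v'$ is then split,
and
\begin{align*}
    \|Fu - Fv\|
    &= \|\hat L^k (Fu' - Fv')\|
     \leq C \hat\beta^k \|u' - v'\|^p \\
    &\leq C \big( (\beta\kappa)^k \|u' - v'\| \big)^p
     \leq C \|u - v\|^p .
\end{align*}
By symmetry, $F^{-1}$ is $q$-H\"older whenever
$\beta \leq (\hat\beta\hat\kappa)^q$.

\emph{Step 4. Choice of parameters.}
Let $\beta = 1/20$. For (i), take $\hat\beta = \beta^{1/q}$, $\hat\kappa = 1$ and
$\kappa = \beta^{1/(pq) - 1} < 1$. Both conditions of Step~3 hold with equality,
and $\lambda = \beta$ and $\mu = \beta\kappa$ satisfy $\mu^{pq} = \lambda$. For
(ii), take $\hat\beta = \beta$ and $\kappa = \hat\kappa = \beta^{1/p - 1} < 1$.
Both conditions hold with $q = p$, and Proposition~\ref{p:mix} applies to both
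programs. The optimal policies were identified in Section~\ref{ss:sharp}. \qed

\end{document}
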